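# Soft arc consistency in near-linear time for binary constraints and for finite valuation structures

Claude

*Autonomous unpublished manuscript*

## Abstract

Cooper and Schiex showed that generalised arc consistency can be enforced in polynomial time over any fair valuation structure. For $e$ constraints of arity at most $r$, given by tables on $n$ variables with $d$ values, they bound the number of propagation steps by $O(e^2d^{2r})$. They obtain the classical complexity for strictly monotonic operators. This excludes the bounded addition of weighted CSPs, for which the known bounds are cubic in $d$ on binary problems.

Let $N=ed^r+nd$ and count each operation on valuations as one step. We show that on binary problems, arc consistency can be enforced in expected time $N(\log N)^{O(1)}$ over every fair valuation structure. The algorithm is always correct, and the bound depends neither on the structure nor on the size of the costs.

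For arbitrary arity, we give a deterministic $O(N\log N+rN\log K)$ algorithm for fair structures whose saturating slices have at most $K$ elements. These include all fair structures of size at most $K$. For any fixed arity and any fair structure, we obtain deterministic time $O(N^{2-1/r}\log N)$. The two near-linear bounds extend to the consistency GAC\* of weighted CSPs.

## Introduction

Classical arc consistency owes much of its success to its low cost: at fixed arity, it can be enforced in time linear in the size of the constraint tables [12]. A tuple that has been rejected as a support never needs to be examined again. This argument fails for soft constraints, where a projection lowers the cost of some tuples and may turn a rejected tuple into a support.

Earlier work on the complexity of soft arc consistency follows two lines.

- Building on [15], Cooper and Schiex [7] gave an algorithm for all *fair* valuation structures, those in which costs can be subtracted. They bound the number of iterations of its main loop by $O(e^2d^{2r})$. For strictly monotonic operators they give a separate $O(ed^r)$ algorithm.
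- Weighted CSPs add integer costs up to a bound $k$. Here Larrosa [9] enforces binary arc consistency in $O(ed^3)$ time. The stronger property AC\* [9, 10] and its generalisation GAC\* can be enforced on tables in $O(r^2ed^{r+1}+n^2d^2)$ time [11, Theorem 6]. Zytnicki et al. [17] avoid the cubic dependence on $d$ by enforcing a weaker property. Consistencies such as those of [6] instead aim at better lower bounds, at a higher cost.

We know of no better bounds for these problems. In this paper we prove three, for constraints given by tables and unit-cost operations on valuations.

- For binary constraints and every fair structure, expected time $N(\log N)^{O(1)}$ suffices (Theorem 5.8).
- For every arity, deterministic time $O(N\log N+rN\log K)$ suffices if the saturating slices of the fair structure, defined in Section 2, have at most $K$ elements (Theorem 4.2). For weighted CSPs the time is $O(rN\log k)$, so that $\log k$ replaces the extra factor $d$.
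- For every fixed arity and every fair structure, deterministic time $O(N^{2-1/r}\log N)$ suffices (Theorem 3.5).

All three rest on a reduction to the problem of detecting when sums of increasing counters reach given thresholds. For integers this can be done by repeated halving, an idea from distributed monitoring [8, 13]. Halving gives no bound independent of the costs, and in a general fair structure it gives no logarithmic bound at all. Our main technical contribution is a data structure for sums of two counters that works in any ordered group in polylogarithmic amortised time (Theorem 5.7).

## 1 Notations and definitions

A *valuation structure* $\langle E,\oplus,\preceq\rangle$ is a totally ordered set with a commutative, associative and monotonic operation $\oplus$. Its minimum $\bot$ is the identity, and it has a maximum $\top$. The structure is *fair* if, whenever $x\preceq y$, there is a largest $z$ with $x\oplus z=y$. This $z$ is written $y\ominus x$. Weighted CSPs use $S(k)=\{0,\dots,k\}$ with $x\oplus y=\min(k,x+y)$. We take $k\ge2$.

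A valued CSP (VCSP) has $n$ variables with non-empty domains of size at most $d$. It has a unary cost function $c_i$ for each variable, and $e$ cost functions $c_P$ on distinct scopes $P$ of size between $2$ and $r$.

An *item* is either a value $v=(i,a)$ or a tuple $\tau$ of some $c_P$. We write $c(o)$ for the valuation of an item $o$. There are at most $N=ed^r+nd$ items. The valuation of a complete assignment is the combination of the valuations of the items it uses. Two VCSPs are *equivalent* if they agree on all complete assignments. For $v=(i,a)$ and a scope $P\ni i$, the set of tuples of $c_P$ containing $v$ is called an *arc* of $v$.

**Definition 1.1** ([7]). A fair VCSP is *generalised arc consistent* (GAC) if:

1. every tuple $\tau$ satisfies $c(\tau)=(c(\tau)\oplus\beta)\ominus\beta$, where $\beta=\bigoplus_{v\in\tau}c(v)$;
2. every arc $A$ of every value $v$ satisfies $c(v)=\min_{\tau\in A}(c(v)\oplus c(\tau))$.

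To *enforce* GAC is to compute an equivalent GAC problem on the same scopes. The result is not unique. Our algorithms, like that of [7], never decrease a unary valuation when enforcing GAC.

We charge unit time for $\oplus$, $\ominus$ and comparison of valuations. We also charge unit time for arithmetic and uniform random choices on integers of $O(\log N)$ bits. When a bound involves $K$ or $k$, integers of that size are assumed to fit in a word.

## 2 Fair valuation structures

### 2.1 Slices

A valuation $\alpha$ is *absorbing* if $\alpha\oplus\alpha=\alpha$. Write $\lfloor x\rfloor=x\ominus x$. We use two facts about fair structures from [7, Section 4.1]:

- if $\alpha$ is absorbing, then $\alpha\oplus x=\max(\alpha,x)$;
- $\lfloor x\rfloor$ is the largest absorbing valuation not exceeding $x$.

**Lemma 2.1.** *In a fair structure, $x\oplus y=x$ iff $y\preceq\lfloor x\rfloor$. Moreover, $(x\oplus y)\ominus y=\max(x,\lfloor x\oplus y\rfloor)$.*

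*Proof.* The first claim follows from monotonicity and the maximality of $x\ominus x$.

Let $z=(x\oplus y)\ominus y$. Then $z\succeq x$, so $z=x\oplus g$ for some $g$. From $x\oplus y\oplus g=x\oplus y$ we get $g\preceq\lfloor x\oplus y\rfloor$, and hence $z\preceq x\oplus\lfloor x\oplus y\rfloor$. The right-hand side combined with $y$ gives $x\oplus y$, so equality holds. ∎

The conditions of Definition 1.1 can therefore be restated as follows.

- **(G1)** Every tuple satisfies $c(\tau)\succeq\lfloor c(\tau)\oplus\bigoplus_{v\in\tau}c(v)\rfloor$.
- **(G2)** Every arc of a value $v$ contains a tuple with $c(\tau)\preceq\lfloor c(v)\rfloor$.

**Definition 2.2.** The *slice* of an absorbing valuation $\alpha$ is the interval $E_\alpha=\{x:\lfloor x\rfloor=\alpha\}$. It is *saturating* if it is not closed under $\oplus$.

Suppose that $x,y\in E_\alpha$ and $x\oplus y\notin E_\alpha$. Every absorbing $\alpha'\succ\alpha$ exceeds $x$ and $y$, and so $x\oplus y\preceq\alpha'$. This applies in particular to $\alpha'=\lfloor x\oplus y\rfloor$. Hence $x\oplus y$ is the least absorbing valuation above $\alpha$, which we denote by $\alpha^+$.

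**Example 1.** Idempotent and strictly monotonic structures have no saturating slice. The structure $S(k)$ has one, with $k$ elements. The interval $[0,1]$ with truncated addition has an infinite one.

### 2.2 Computing in a slice

We now replace the truncated arithmetic of a slice by that of a group. For discrete structures, a related analysis is given by Cooper [5].

An *MV-algebra* [3] is a commutative monoid $(U,\boxplus,0)$ with an involution $\neg$ such that $1=\neg0$ satisfies $x\boxplus1=1$, and $x\vee y=\neg(\neg x\boxplus y)\boxplus y$ is symmetric in $x$ and $y$. It is ordered by the join $\vee$. Chang [2] proved that if this order is total and $0\ne1$, then $\mathbb Z\times(U\setminus\{1\})$, ordered lexicographically, is an ordered abelian group under

$$(q,x)+(q',y)=\begin{cases}(q+q',\ x\boxplus y)&\text{if }x\boxplus y\ne1,\\ (q+q'+1,\ \neg(\neg x\boxplus\neg y))&\text{otherwise.}\end{cases}$$

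**Lemma 2.3.** *Let $\omega\in E_\alpha$. There are a totally ordered abelian group $G$, with non-negative part $G^+$, and a map $\psi:G^+\to E$ such that*

$$\psi(0)=\alpha,\qquad\psi(g+g')=\psi(g)\oplus\psi(g'),\qquad\psi(g)\succ\alpha\ \text{ for }g>0.$$

*Every $x\in[\alpha,\omega]$ has a lift $\hat x$ with $0\le\hat x\le\hat\omega$ and $\psi(\hat x)=x$. On elements of absolute value at most $N^{O(1)}\hat\omega$, group operations and comparisons take $O(1)$ time, and $\psi$ takes $O(\log N)$ time.*

*Proof.* If $\omega=\alpha$, take $G=\{0\}$. Otherwise let $U=[\alpha,\omega]$.

For $y\preceq x$ in $U$, the difference $x\ominus y$ lies in $U$, because combining it with $\alpha$ gives another difference. By Lemma 2.1 it is the only $g\in U$ with $y\oplus g=x$.

Put $x\boxplus y=\min(x\oplus y,\omega)$ and $\neg x=\omega\ominus x$. Then $(U,\boxplus,\alpha)$ is a commutative monoid, $\neg$ is an involution, $\neg\alpha=\omega$ and $x\boxplus\omega=\omega$. If $y\succeq x$, then $\neg x\boxplus y=\omega$, so $x\vee y=y$. If $y\prec x$, then $(\neg x\oplus y)\oplus(x\ominus y)=\omega$, so $\neg(\neg x\boxplus y)=x\ominus y$ and $x\vee y=x$. Thus $U$ is an MV-algebra ordered by $\preceq$.

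Let $G$ be Chang's group, and let $\psi(q,x)$ be the combination of $x$ with $q$ copies of $\omega$. Lift $x\ne\omega$ to $(0,x)$ and $\omega$ to $(1,\alpha)$.

Additivity of $\psi$ is clear when there is no carry. If $x\boxplus y=\omega$, then $y\succeq\neg x$ by the uniqueness of differences in $U$. Write $y=\neg x\oplus g$ with $g\in U$. Then $x\oplus y=\omega\oplus g$, and $\neg x\oplus\neg y\oplus g=\omega$ shows that $g=\neg(\neg x\boxplus\neg y)$. This is additivity with a carry.

Finally, $-(q,x)$ is $(-q,\alpha)$ if $x=\alpha$ and $(-q-1,\neg x)$ otherwise, and $\psi$ is computed by repeated doubling. ∎

Let $F=\{g\in G^+:\psi(g)\notin E_\alpha\}$. This set is upward closed, and $\psi=\alpha^+$ on $F$. It may be empty, and it need not have a least element. Outside $F$, the map $\psi$ is injective by Lemma 2.1.

## 3 Enforcing generalised arc consistency

We begin with an example of the difficulty.

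**Example 2.** Consider a binary weighted constraint with rows $(0,2,3)$, $(0,0,0)$ and $(0,0,2)$. If the value of the second row is deleted, a cost of $2$ is projected from the third column, and the first row becomes $(0,2,1)$. If the value of the first column is then deleted, the first row is supported by the entry that was originally its most expensive. So sorting the rows in advance does not locate supports.

### 3.1 Separating the slices

The first step applies to the valuations $\lfloor c(o)\rfloor$ the familiar level-by-level treatment of fuzzy constraints (see [4]).

**Lemma 3.1.** *In time $O(N\log N+rN)$, a fair VCSP can be transformed into an equivalent one in which, calling $\lfloor c(o)\rfloor$ the* level *of $o$:*

1. *the level of a tuple is at least that of each of its values;*
2. *each arc of a value $v$ contains a tuple of the same level as $v$.*

*Proof.* Process the distinct valuations $\alpha=\lfloor c(o)\rfloor$ in decreasing order. In round $\alpha$, mark the unmarked items with $\lfloor c(o)\rfloor=\alpha$. Then, as long as possible, mark any tuple containing a marked value and any value having a fully marked arc. With one counter per arc, as in [12], this takes $O(rN)$ time in total after sorting.

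Let $\lambda(o)\succeq\lfloor c(o)\rfloor$ be the round in which $o$ is marked. Replace $c(o)$ by $c(o)\oplus\lambda(o)$, whose level is $\lambda(o)$. By induction on the order of marking, every assignment using $o$ had valuation at least $\lambda(o)$. Since $\lambda(o)$ is absorbing, equivalence is preserved.

Property 1 is immediate. At the start of round $\lambda(v)$, each arc of $v$ has an unmarked tuple, and this tuple is marked during the round. This gives Property 2. ∎

### 3.2 Propagation in one slice

We treat each level $\alpha$ on its own. While doing so we ignore the items of other levels and the arcs of values of other levels. The remaining arcs are non-empty by Lemma 3.1.

Apply Lemma 2.3 to the largest valuation $\omega$ of an item of level $\alpha$, and write $\hat c(o)$ for the lift of $c(o)$. As in [7], we record the amount $\Delta_A$, initially $0$, that has been projected along each arc $A$. Put

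$$x_v=\hat c(v)+\sum_{A\text{ arc of }v}\Delta_A,\qquad s_\tau=\hat c(\tau)-\sum_{A\ni\tau}\Delta_A,\qquad y_\tau=\sum_{v\in\tau}x_v .$$

**Procedure Slice.** Apply the following rules as long as possible, giving priority to the first.

- **Delete.** Delete a tuple $\tau$ if $y_\tau\in F$ or if one of its values is deleted. Delete a value if all the tuples of one of its arcs are deleted.
- **Project.** Take an arc $A$ of an undeleted value that contains no undeleted tuple with $s_\tau=0$. Increase $\Delta_A$ by the least positive $s_\tau$ over all $\tau\in A$, deleted or not.

Then delete every remaining tuple with $s_\tau+y_\tau\in F$. Give valuation $\alpha^+$ to the deleted items, $\psi(x_v)$ to the other values and $\psi(s_\tau)$ to the other tuples.

When Project is applied, $A$ has an undeleted tuple, since Delete does not apply. By induction, the rule is well defined and keeps $s_\tau\ge0$ for all undeleted tuples. Each application makes some positive $s_\tau$ zero, and no $s_\tau$ ever increases. There are therefore at most as many projections as tuples. Also $\Delta_A\le\hat\omega$, so all the sums tested are at most $(r(e+1)+1)\hat\omega$. If $F$ is empty nothing is deleted, so $\alpha^+$ is used only when it is defined.

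**Theorem 3.2.** *Applying Lemma 3.1 to a fair VCSP, and then Slice to each level, enforces GAC.*

*Proof.* Levels are those given by Lemma 3.1. Items of level below $\alpha$ have valuation at most $\alpha$, both before and after Slice. By Lemma 2.1 they can be omitted from any combination that includes an item of level $\alpha$.

For equivalence, take a complete assignment and let $\alpha$ be the highest level of its items. If it uses a value of level $\alpha$, then it uses one tuple from each arc of that value, and these tuples have level $\alpha$ by Lemma 3.1. The terms $\Delta_A$ therefore cancel, and at all times

$$\sum_o\hat c(o)=\sum_vx_v+\sum_\tau s_\tau, \tag{1}$$

where the sums range over the items of level $\alpha$ in the assignment.

If none of these items is deleted, applying $\psi$ to (1) shows that the valuation is unchanged. Otherwise, consider the first one to be deleted. It must be a tuple with $y_\tau\in F$ or $s_\tau+y_\tau\in F$, since the other causes of deletion require an earlier deleted item of the assignment. At that moment all the terms of (1) are non-negative, so the total lies in $F$. The old and new valuations both equal $\alpha^+$.

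For (G1), the combined valuation of a tuple and its values is $\alpha^+$ if the tuple is deleted. Otherwise it is $\psi(s_\tau+y_\tau)\in E_\alpha$. In both cases (G1) holds.

For (G2), every arc of an undeleted value has an undeleted tuple with $s_\tau=0$ when the rules stop. This tuple survives the last step because $y_\tau\notin F$, and it receives valuation $\alpha$. For a deleted value, any tuple of level $\alpha$ in the arc will do. ∎

### 3.3 Tracking sums

Updating every affected $s_\tau$ and $y_\tau$ after each projection would be too expensive. It is enough to learn when they cross their thresholds.

**Definition 3.3.** A *tracker* manages non-decreasing counters in $G^+$ and a family of *triggers*. A trigger is a set of counters. It *fires*, once, when their sum first lies in a given upward closed set. There are two kinds of request, each answered by the list of triggers that fire.

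- Set raises a counter to a given value.
- Push raises a counter by the least amount that fires one of its unfired triggers. It is used only when such a trigger exists and all the sets have the form $\{g:g\ge w\}$.

Triggers that fire on the initial counters are reported at the start.

**Lemma 3.4.** *GAC can be enforced in time $O(N\log N+rN)$ plus the time taken by two trackers for each level. Each tracker has one trigger, of at most $r$ counters, per tuple of that level, and receives at most one request per tuple.*

*Proof.* The *first tracker* has counters $\Delta_A$, and fires $\tau$ when $\sum_{A\ni\tau}\Delta_A\ge\hat c(\tau)$. The *second tracker* has counters $x_v$, and fires $\tau$ when $y_\tau\in F$. A projection is one Push in the first tracker followed by one Set in the second.

For each arc, we count its undeleted tuples and its undeleted tuples with $s_\tau=0$. Maintaining these counts and the queues of applicable rules costs $O(r)$ per tuple. The last step of Slice costs $O(r+\log N)$ per item. ∎

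A standard division of the counters into heavy and light ones already improves on the quadratic bound.

**Theorem 3.5.** *For every fixed $r\ge2$, GAC can be enforced over any fair valuation structure in deterministic time $O(N^{2-1/r}\log N)$.*

*Proof.* The first tracker scans the arc at each request. This takes $O(d^{r-1})=O(N^{1-1/r})$ time.

In the second tracker, call a counter *heavy* if it belongs to more than $N^{1-1/r}$ triggers. There are $O(N^{1/r})$ heavy counters. Group the unfired triggers by their set of heavy counters. Keep each group in a max-heap, keyed by the sum of the other counters.

Raising a light counter changes at most $N^{1-1/r}$ keys. Raising a heavy counter affects $O(N^{(r-1)/r})$ groups. In each affected group, remove the top trigger for as long as it fires. Each of these operations costs $O(\log N)$, and there are at most $N$ requests over all levels. ∎

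## 4 The case of finite saturating slices

The next lemma uses the halving principle of [8, 13]. Its form with aligned powers of two is known in competitive programming as the "binary alarm". We give a proof because we also need Push.

**Lemma 4.1.** *Suppose that the counters are integers, and that each trigger has at most $\rho$ counters and a threshold $w\le k$. Then tracking takes $O(\rho\log k)$ time per trigger, plus $O(1)$ per counter and per request.*

*Proof.* For a counter $z$, put $z^{[h]}=2^h\lfloor z/2^h\rfloor+2^h-1$, with the usual integer floor. Each unfired trigger stores a scale $h$, initially $\lceil\log_2k\rceil$, and the sum $B=\sum z^{[h]}$ over its counters. Whenever $B\ge w$, the trigger decrements $h$ and recomputes $B$, or fires if $h=0$. Since $z^{[h]}\ge z^{[0]}=z$, it fires at the correct time.

Each counter lists its unfired triggers by scale, and chains its non-empty lists in increasing order of scale. A change of scale costs $O(\rho)$. When $z$ increases, the scales at which $z^{[h]}$ changes form an initial segment. We collect the triggers of those scales and update each $B$ in constant time.

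On entering scale $h$, a trigger has $B\ge w-\rho2^h$, because $z^{[h+1]}-z^{[h]}\le2^h$. At the initial scale this holds because $2^h\ge w$. Each update adds at least $2^h$ to $B$, so there are at most $\rho$ updates per scale.

To push $z$, take the lowest scale $h$ among its triggers and set $z$ to $z^{[h]}+1$. Repeat until a trigger fires. Each step leaves the sum of each of these triggers at most $B+1\le w$, where $B$ is the value before the step, so it does not overshoot. Each step also causes an update, which pays for it. ∎

**Theorem 4.2.** *Suppose that every saturating slice of a fair valuation structure has at most $K$ elements, where $K\ge2$. Then GAC can be enforced in deterministic time $O(N\log N+rN\log K)$. Over $S(k)$, with costs given as integers, the time is $O(rN\log k)$.*

*Proof.* At each level, test whether $(r(e+1)+1)\hat\omega\in F$. If not, nothing is ever deleted. Each arc is then projected at most once, and direct computation costs $O(r)$ per tuple.

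Otherwise the slice is saturating, and hence finite. Chang's group then has the order type of $\mathbb Z$, so it is isomorphic to $\mathbb Z$. Thus $F=\{g:g\ge k'\}$, where $k'\le K$ since $\psi$ is injective outside $F$.

To obtain explicit integers, we compute the greatest common divisor of the costs by Euclid's algorithm. We express each cost as a multiple of it, and find its least multiple in $F$. With quotients found by repeated doubling, this takes $O(\log K)$ operations on valuations per item. Lemmas 3.4 and 4.1 now give the bound.

Over $S(k)$ there are only two levels and $\psi(g)=\min(g,k)$, so the term $N\log N$ disappears. ∎

## 5 The case of binary VCSPs

We now remove the dependence on the valuations when $r=2$.

### 5.1 Edge tracking

**Definition 5.1.** An *edge tracking* instance is a simple bipartite graph of *rising* and *falling* vertices. Each vertex $a$ has a position $p_a$ and each edge $f$ has a weight $w_f$, in a totally ordered abelian group. We write $f=uv$ with $u$ rising. The edge is *alive* if $p_u<p_v+w_f$, and *dead* otherwise.

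Rising positions only increase and falling positions only decrease. Set moves a vertex to a given position. Push moves a vertex that has an alive edge just far enough to kill one. The answer to a request is the sorted list of newly dead edges.

We assume that each request is determined by the input and the previous answers. The whole sequence of requests is then independent of our random choices. So is the *trajectory*, the set of position vectors passed through during the moves. It is totally ordered by time.

Let $m$ bound the numbers of vertices, edges and requests. We may assume that $m$ exceeds a suitable absolute constant. Put $L=\lceil\log_2m\rceil$.

Every alive edge will be held by one *guard*, which certifies that it is alive. There are two kinds.

A *pin* for $f=uv$ is a group element $y$. It is *valid* if $p_u<y<p_v+w_f$. An invalid pin stays invalid. Each vertex keeps the pins guarding its edges in a heap, with key $y$ at $u$ and key $y-w_f$ at $v$.

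A *frame* holds a set of edges and gives each vertex a fixed offset $z_a$. Put

$$q_a=p_a+z_a,\qquad \bar w_f=z_u+w_f-z_v .$$

A triple of edges $(f_1,f_2,f_3)$, with $f_i=u_iv_i$, is a *conflict* if

$$q_{u_1}\ge\bar w_{f_2}+q_{v_3}.$$

A conflict remains one at all later times, and $f$ is dead iff $(f,f,f)$ is a conflict. The frame is *valid* if the edges it holds contain no conflict. This is tested with three heaps: one on these edges, one on their rising endpoints and one on their falling endpoints. Moving a vertex or removing an edge costs $O(L)$.

A frame guards many edges at once, however often their endpoints move. We will show that when random frames keep failing, random pins succeed for a noticeable fraction of the edges.

### 5.2 Clusters

The *lazy walk* on a graph stays in place with probability $1/2$, and otherwise follows a uniformly chosen incident edge. Let $Q$ be its transition matrix. On a graph with $h$ edges it is reversible with respect to $\pi(a)=\deg(a)/2h$. We use two published results.

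- Given a graph with $h$ edges and a parameter $\phi$, a randomised algorithm running in time $O(h\log^4h/\phi)$ finds with high probability a partition of the vertices into parts that induce subgraphs of conductance at least $\phi$, with $O(\phi h\log^3h)$ edges between parts [14, Theorem 1.2].
- On a graph with $h$ edges and conductance at least $\phi$, we have $|Q^t(a,b)-\pi(b)|\le2h(1-\phi^2/8)^t$ [16].

**Lemma 5.2.** *There is a $T=O(L^9)$ with the following property. Given $h\le m$ edges, one can, in time $hL^{O(1)}$ and with failure probability at most $m^{-3}$, discard at most $h/(8L)$ edges and split the others into vertex-disjoint graphs, each of which satisfies*

$$Q^T(a,b)\ge\pi(b)/2\quad\text{for all }a,b. \tag{2}$$

*Proof.* Take $\phi$ to be a small constant times $L^{-4}$. Choose $T$ so that conductance $\phi$ implies $|Q^T(a,b)-\pi(b)|\le m^{-4}$. The algorithm of [14] succeeds with probability at least $1/2$. For graphs of bounded size we can use the connected components instead.

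To reduce the failure probability, we check the output. The number of discarded edges is checked directly. For each part we use a test in the style of Freivalds. Draw a random vector $\xi$ of signs, and compute $Q^T\xi$ to within $m^{-3}$. Accept if its entries differ by at most $m^{-2}$.

A part of conductance at least $\phi$ always passes. If (2) fails at $(a,b)$, then by stationarity some $a'$ has $Q^T(a',b)-Q^T(a,b)>1/(4m)$. Whatever the other signs are, one of the two choices of $\xi_b$ then causes rejection. Hence $O(L)$ attempts, with $O(L)$ tests per part, suffice. ∎

We call the resulting graphs *clusters*. The edges of a cluster are its *members*. They remain members when they die or pass to another guard, and walks in a cluster always use all its members. Set

$$\eta=\frac1{96L^2},\qquad\theta=\frac{\eta^3}3,\qquad\gamma=\frac{\theta}{132\,T}.$$

The *weight* $w(W)$ of a walk $W$ is a sum over its steps. A step along $f$ counts $+w_f$ if it leaves a rising vertex and $-w_f$ if it leaves a falling vertex. Staying in place counts $0$.

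**Definition 5.3.** A random *reference* for a cluster is a family of offsets obtained as follows. Choose a root according to $\pi$. Run independent $T$-step lazy walks from the root until every vertex has occurred as an endpoint. Let $W_a$ be the first walk that ends at $a$, and put $z_a=w(W_a)$.

A random *probe* for a member $f=uv$, at positions $p$, is obtained as follows. Choose $b\in\{u,v\}$ and $j\in\{0,\dots,2T-1\}$ uniformly. Run a $j$-step lazy walk from $b$, and let $a$ be its endpoint. Let $W$ be the reversed walk, followed by the step from $v$ to $u$ if $b=v$. The probe is the pin $p_a-w(W)$.

Given the root, the walks $W_a$ are independent, and $W_a$ is a lazy walk conditioned to end at $a$. By (2), in a cluster with $h$ members, $O(hL)$ walks produce a reference except with probability $m^{-4}$.

For a reference $R$, let $\Gamma(R,p)$ be the fraction of the $h^3$ triples of members that are conflicts at $p$. Let $\Gamma(p)$ be its expectation over $R$.

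**Lemma 5.4.** *Let $p'$ be equal to or later than $p$. Put $\sigma_f=1$ if $f$ is dead at $p'$. Otherwise let $\sigma_f$ be the probability that a probe for $f$, drawn at $p$, is valid at $p'$. If $\bar\sigma$ is the mean of $\sigma_f$ over the members, then $\Gamma(p)\le33T\bar\sigma$.*

*Proof.* For a walk $(a_0,a_1,\dots)$, let $y_j$ be $p_{a_0}$ minus the weight of its first $j$ steps. A step across $f=uv$, in either direction, then has a value $y$ at $u$ and the value $y-w_f$ at $v$. Call the step *blocked* if, at $p'$, either $f$ is dead or $y$ is a valid pin for $f$.

Suppose that $a_0$ is rising and that no step is blocked. We claim that $p'_{a_j}\ge y_j$ for all $j$, with strict inequality at falling vertices. This holds for $j=0$. On a step from $u$ to $v$, the edge is alive, so $p'_v>p'_u-w_f\ge y-w_f$. On a step from $v$ to $u$, we have $y<p'_v+w_f$ and the pin is invalid, so $p'_u\ge y$. This proves the claim. Symmetrically, if $a_0$ is falling and no step is blocked, then $p'_{a_j}\le y_j$ for all $j$.

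Now draw a reference and, independently, a uniform triple $(f_1,f_2,f_3)$ of members. Let $Z_1$ be the reverse of $W_{u_1}$ followed by $W_{u_2}$. Let $Z_3$ be the reverse of $W_{v_3}$ followed by $W_{v_2}$. If the two ends of either walk coincide, replace it by the walk with no steps. The weights of $Z_1$ and $Z_3$ are $z_{u_2}-z_{u_1}$ and $z_{v_2}-z_{v_3}$.

Write $q'_a=p'_a+z_a$. If neither walk has a blocked step, the claim gives $q'_{u_2}\ge q_{u_1}$ and $q'_{v_2}\le q_{v_3}$. If the triple is also a conflict at $p$, then $q'_{u_2}\ge\bar w_{f_2}+q'_{v_2}$, so $f_2$ is dead at $p'$. Therefore

$$\Gamma(p)\le\Pr[Z_1\text{ has a blocked step}]+\Pr[Z_3\text{ has a blocked step}]+\bar\sigma. \tag{3}$$

We compare $Z_1$ with a stationary lazy walk of $2T$ steps. Let $Z=(a_0,\dots,a_{2T})$ be a walk with distinct rising ends. Let $Q_-$ and $Q_+$ be the products of the transition probabilities along its two halves, both read outwards from $a_T$. A uniform member has rising endpoint $a$ with probability $2\pi(a)$. By (2),

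$$\Pr[Z_1=Z]=\pi(a_T)\cdot\frac{2\pi(a_0)\,Q_-}{Q^T(a_T,a_0)}\cdot\frac{2\pi(a_{2T})\,Q_+}{Q^T(a_T,a_{2T})}\le16\,\pi(a_T)\,Q_-Q_+ .$$

By reversibility, this is $16$ times the probability of $Z$ for the stationary walk. The same bound holds for $Z_3$.

For the stationary walk, step $j+1$ crosses $f$ from a given endpoint $b$ with probability $1/(4h)$. Given this event, the first $j$ steps read backwards form a lazy walk from $b$. The value $y$ of the step is thus distributed as a probe with parameters $b$ and $j$. Summing over $f$ and over the $4T$ pairs $(b,j)$, the expected number of blocked steps is

$$\frac1{4h}\sum_f4T\sigma_f=T\bar\sigma .$$

Hence (3) gives $\Gamma(p)\le(32T+1)\bar\sigma$. ∎

**Procedure Cluster.** A new cluster with $h$ members draws $4L$ independent references. It holds its members in a frame that uses the first reference. While this frame is invalid, the cluster finds a conflict and handles it as follows.

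- For the first $\lfloor\eta h\rfloor$ conflicts under the current reference, it *evicts* the edges of the conflict from the frame.
- At the next conflict, it abandons the reference and rebuilds the frame with the following one, on the edges it still holds.

When the last reference is abandoned, the cluster *expires* and gives up its edges. At that moment it draws $\lceil4L/\gamma\rceil$ independent probes for every member, including those evicted earlier.

A cluster evicts at most $12L\eta h=h/(8L)$ edges. Apart from the heap updates caused by moving vertices, its total cost is $hL^{O(1)}$.

Call an expired cluster *good* if, at every point of the trajectory from its expiry onwards, at least $\gamma h$ of its members are dead or have a valid probe from this cluster.

**Lemma 5.5.** *Given everything that precedes its creation, a cluster expires without being good with probability $O(m^{-3})$.*

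*Proof.* When a reference $R$ is abandoned at $p$, we have found $g=\lfloor\eta h\rfloor+1$ pairwise edge-disjoint conflicts $(f_1^i,f_2^i,f_3^i)$. At $p$, put

$$D(i,j,l)=q_{u_1^i}-\bar w_{f_2^j}-q_{v_3^l}.$$

Then

$$D(i,j,l)+D(j,l,i)+D(l,i,j)=D(i,i,i)+D(j,j,j)+D(l,l,l)\ge0 .$$

So at least $g^3/3$ triples are conflicts, and $\Gamma(R,p)\ge\theta$.

Call $R$ *premature* if $\Gamma(R,p)\ge\theta$ at some point $p$ of the trajectory where $\Gamma(p)<\theta/2$. There are finitely many possible references. Choose one such point for each premature reference, and let $p^*$ be the latest of them. Conflicts persist, so every premature $R$ has $\Gamma(R,p^*)\ge\theta$. By Markov's inequality at $p^*$, a random reference is premature with probability at most $1/2$.

Except with probability $2^{-4L}\le m^{-4}$, one of the references drawn is therefore not premature. If the cluster then expires at $p$, we have $\Gamma(p)\ge\theta/2$. By Lemma 5.4, $\bar\sigma\ge2\gamma$ at every $p'$ from then on. At each such $p'$, at least $\gamma h$ members have $\sigma_f\ge\gamma$.

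Fix a member $f$, and consider the points $p'$ at which $f$ is alive and $\sigma_f\ge\gamma$. The sets of possible probes valid at these points are finite and nested, so one of them is contained in all the others. It has probability at least $\gamma$. The probes drawn for $f$ all miss it with probability at most $(1-\gamma)^{4L/\gamma}\le m^{-4}$. A union bound over $f$ completes the proof. ∎

### 5.3 Filters

A *filter* receives at most $M$ alive edges over time, where $1\le M\le m$. It guards each edge until the edge dies or is *released*. For each edge it keeps the probes received from its own expired clusters, and a *count* of these clusters. Put $J=\lceil8L/\gamma\rceil$.

To *screen* an edge, we throw away its invalid probes until we find a valid one. There are three outcomes.

1. If a valid probe is found, it becomes the pin guarding the edge.
2. If not, and the count is at least $J$, the edge is released.
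3. Otherwise the edge is *eligible*.

The unexpired clusters are stored in buckets $0,\dots,2L-1$, following the logarithmic method of Bentley and Saxe [1].

**Procedure Place.** Given an unguarded alive edge $f$, screen it. If it is eligible, *insert* it as follows.

1. If this is the $i$-th insertion, let $2^\nu$ be the largest power of two dividing $i$.
2. Destroy the clusters in buckets $0,\dots,\nu-1$, without drawing probes or changing counts. Screen the edges that their frames held.
3. Apply Lemma 5.2 to the eligible ones together with $f$. Start the resulting clusters in bucket $\nu$, and handle their conflicts.

As usual, bucket $\nu$ is empty before this insertion, and Step 3 involves at most $2^\nu$ edges. Discarded and evicted edges become unguarded and wait to be placed again. So do edges given up by an expiring cluster, and edges whose pin has become invalid.

**Lemma 5.6.** *Suppose that all decompositions and samplings of references succeed within their time bounds, and that all expired clusters are good. Then a filter takes total time $ML^{O(1)}$, apart from the heap updates caused by moving vertices. As long as at most $\gamma M/8$ of the edges it has received are dead, it has released at most $M/2$ edges.*

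*Proof.* Suppose that there have been $I$ insertions. Bucket $\nu$ has been built at most $I/2^\nu$ times, so the sets decomposed have total size at most $2LI$. Discards and evictions each number at most $1/(8L)$ times this total. Together they number at most $I/2$.

Between two insertions of the same edge, that edge is discarded, is evicted or has its count increased. Otherwise it would remain eligible and stay in a frame. Its count is below $J$ at every insertion. Hence $I\le JM+I/2$, which gives $I\le2JM$. This is less than $2^{2L}-1$, so the buckets suffice. The clusters have total size at most $4LJM$, and each probe is thrown away at most once. The time bound follows.

For the second claim, consider the last time so far that an edge $f$ became a member of a cluster. It then had no valid probe, and its count was below $J$. It was a member of at most $2L$ unexpired clusters, one per bucket, and only these can have given it probes since. So its count is at most $J+2L\le2J$, and it has valid probes from at most $2L$ clusters.

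Let $Z$ be the sum of all the counts, which is the total size of the expired clusters. Let $D$ be the number of received edges that are dead. Summing the definition of a good cluster over the expired clusters gives

$$\gamma Z\le2LM+2JD .$$

Every released edge has count at least $J$. The number of released edges is therefore at most

$$\frac ZJ\le\frac{2LM}{\gamma J}+\frac{2D}\gamma\le\frac M4+\frac M4 .\qquad∎$$

### 5.4 Enforcing arc consistency

**Theorem 5.7.** *Consider edge tracking with at most $m$ vertices, edges and requests, where each request is determined by the input and the previous answers. There is a randomised algorithm that never gives a wrong answer and, with probability at least $3/4$, serves all the requests in time $m(\log m)^{O(1)}$, counting group operations and comparisons as single steps. If all the weights are zero, it only copies and compares positions.*

*Proof.* We use filters $\Phi_j$ with capacities $M_j=m/2^j$, for all $j\ge0$ with $M_j\ge1$. The edges that are initially alive are given to $\Phi_0$. Edges released by $\Phi_j$ are given to $\Phi_{j+1}$. After each move of a vertex we do the following.

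1. Update the heaps, remove the invalid pins and handle all conflicts. The remaining guards are valid, so every newly dead edge is unguarded. Test the unguarded edges, and report and drop the dead ones.
2. Find the least $j$, if any, such that more than $\gamma M_j/8$ edges have died since $\Phi_j$ was last started. Restart $\Phi_j$ and all later filters from the empty state, and give their alive edges to $\Phi_j$.
3. Place unguarded edges, each in its current filter, until none is left.

This implements Set. To push a rising vertex $u$, take the minimum of the following quantities:

- the pins guarding edges at $u$;
- for each frame holding an edge at $u$, the value $\min_f\bar w_f+\min_vq_v-z_u$ read from its heaps.

This minimum exceeds $p_u$, and it is at most $p_v+w_f$ for every alive edge $f=uv$. Move $u$ there, perform the three steps, and repeat until an edge dies. No move overshoots. Each move invalidates a pin or creates a conflict, to which it can be charged. Falling vertices are treated symmetrically.

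The answers are correct whatever the random choices. We abort if the time bound is exceeded or if the last filter releases an edge.

Suppose that the hypotheses of Lemma 5.6 hold. We claim that each run of $\Phi_j$, between two restarts, receives at most $M_j$ edges. This is clear for $j=0$. A run of $\Phi_{j+1}$ lies within one run of $\Phi_j$, and receives only edges released by that run. Releases occur in Step 3, when at most $\gamma M_j/8$ edges have died during the run. By Lemma 5.6 there are at most $M_j/2=M_{j+1}$ releases, which proves the claim. In particular, the last filter releases nothing.

At most $m$ edges die, so the number of runs of $\Phi_j$ is at most

$$1+\sum_{i\le j}\frac{8m}{\gamma M_i}\le1+\frac{16\cdot2^j}\gamma .$$

Each run costs $M_jL^{O(1)}$, giving $mL^{O(1)}$ in total. This also bounds the number of moves. A vertex belongs to $O(L^2)$ frames, one per bucket of each filter, so each move costs a further $L^{O(1)}$.

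These estimates hold up to the first failure of a hypothesis of Lemma 5.6. Until then there are $mL^{O(1)}$ decompositions and clusters. Each fails with conditional probability $O(m^{-3})$, by Lemmas 5.2 and 5.5 and the remark after Definition 5.3. The total failure probability is less than $1/4$.

If all the weights are zero, then all offsets are zero and every probe is an earlier position. This proves the last assertion. ∎

**Theorem 5.8.** *On binary VCSPs over any fair valuation structure, arc consistency can be enforced by a randomised algorithm that is always correct and takes expected time $N(\log N)^{O(1)}$, where $N=ed^2+nd$. The constants are absolute.*

*Proof.* We implement the two trackers of Lemma 3.4. Order the two counters of each trigger by their variables. When a value of the tuple has a lower level, use a new counter fixed at $0$ in its place.

In the first tracker, a tuple $\tau$ with arcs $A$ and $A'$ becomes an edge of weight $\hat c(\tau)$. It joins a rising vertex at position $\Delta_A$ to a falling vertex at position $-\Delta_{A'}$. This edge is alive exactly when $s_\tau>0$.

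In the second tracker, $F$ need not have a least element, so we use only comparisons. Take a copy $\{g^*:g\in G^+\}$ of $G^+$, in reverse order. Put $g<h^*$ if $g+h\notin F$, and $h^*<g$ otherwise. Since $F$ is upward closed, this totally orders the union of the two copies.

Give each counter $x$ a rising vertex at $x$ and a falling vertex at $x^*$. A tuple becomes an edge of weight zero from the rising vertex of its first counter to the falling vertex of its second. This edge is alive exactly when $y_\tau\notin F$. Only Set is used. The finitely many positions that occur embed in $\mathbb Z$ as an ordered set, so Theorem 5.7 applies through its last assertion. Each comparison costs $O(\log N)$.

Both graphs are simple because the scopes are distinct. Slice can choose its rules deterministically, so its requests depend only on the input and the answers. For a level with $N_\alpha$ items, we may take $m=O(N_\alpha)$.

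Both trackers succeed with probability at least $1/2$. If one aborts, we start this level again. The expected time for the level is $N_\alpha(\log N)^{O(1)}$, and $\sum_\alpha N_\alpha\le N$. Correctness follows from Theorem 3.2. ∎

## 6 Weighted CSPs with a lower bound

Weighted CSP solvers maintain a constant cost $c_\varnothing$, which is added to every assignment, and remove forbidden values from the domains. A problem is *GAC\** [9, 11] if:

- each variable has a value of cost $0$;
- each remaining value $v$ satisfies $c_\varnothing+c(v)<k$;
- each arc of a remaining value has a tuple of cost $0$ made of remaining values.

Cooper et al. [6] also require that $c(\tau)=k$ whenever $c_\varnothing+c(\tau)+\sum_{v\in\tau}c(v)\ge k$. In either case, enforcing may end by establishing that every assignment has cost $k$.

**Corollary 6.1.** *Over $S(k)$, GAC\* can be enforced in deterministic time $O(N\log N+rN\log k)$. On binary problems it can also be enforced in expected time $N(\log N)^{O(1)}$, independently of $k$. With the additional condition of [6], deterministic time $O(rN\log k\log N)$ suffices for every arity.*

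*Proof.* After Lemma 3.1, remove the values of level $k$ and run Slice on level $0$, with $G=\mathbb Z$ and $F=\{g:g\ge k\}$. Let $\mu_i$ be the least $x_v$ over the undeleted values of variable $i$, and put $B=c_\varnothing+\sum_i\mu_i$.

Extend the rule Delete so that it also deletes a value $v$ of $i$ when $B+x_v-\mu_i\ge k$. By (1), an assignment that uses $v$ and no deleted item has untruncated cost at least $B+x_v-\mu_i$. So the equivalence proof of Theorem 3.2 still applies. If a domain becomes empty, every assignment has cost $k$. Otherwise we output the constant $B$ and the unary costs $x_v-\mu_i$, and the result is GAC\*.

To apply the new rule, keep the $x_v$ of the undeleted values of each variable in a balanced search tree. Keep the variables in a heap keyed by $\max_v x_v-\mu_i$. This adds $O(\log N)$ time per projection or deletion. The first two bounds follow as in Theorems 4.2 and 5.8.

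For the additional condition, replace $y_\tau$ throughout Slice by $y_\tau+c_\varnothing+\sum_{j\notin P}\mu_j$, where $P$ is the scope of $\tau$. Deletions remain sound by (1), and the last step of Slice establishes the condition. Each $\mu_j$ is non-decreasing. Keep one counter for the sum of the $\mu_j$ over each dyadic interval of variables. The complement of $P$ is a disjoint union of $O(r\log n)$ such intervals, and a change of $\mu_j$ affects $O(\log n)$ counters. Lemma 4.1 with $\rho=O(r\log n)$ gives the last bound. ∎

## Conclusion

Fairness was introduced to make soft arc consistency enforceable in polynomial time. For binary tables, the same axiom is enough to bring the expected number of operations within a polylogarithmic factor of the classical bound. For higher arities, a near-linear bound holds deterministically, with a factor logarithmic in the size of the saturating slices. This covers weighted CSPs and GAC\*.

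The exponent of the logarithm in Theorem 5.8 is large, so the algorithm of Section 4 is the more natural one to implement. Our algorithms store information for every tuple, whereas the cubic algorithms for AC\* need only $O(ed)$ working space. We have not obtained a near-linear bound for arity three or more when a saturating slice is infinite; there our bound is the subquadratic one of Theorem 3.5. We also leave open whether Theorem 5.8 can be made deterministic.
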